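# Maps for Behaviourally Correct Learning via Nested Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doskoč and Kötzing completed the maps of restrictions for *behaviourally correct* language learning with two results. Set-driven learning has the same power as cautious, weakly monotone, semantically conservative and semantically witness-based learning, and monotone learners can be made non-U-shaped.

We give a short, self-contained proof of both. It rests on one construction, a family of intervals of finite sets in which any two intervals are disjoint or nested. Every such family defines a semantically conservative learner, which leads to the first result. Deleting the intervals that fail a monotonicity test leads to the second, for all types of data presentation at once. The learner obtained is even decisive, which answers a question of Doskoč and Kötzing.

**Keywords:** Language Learning in the Limit · Behaviourally Correct Learning · Laminar Family · Decisive Learning.

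## 1 Introduction

**Motivation** In Gold's model of learning [9], a computable learner reads a listing of an unknown set of natural numbers and keeps guessing programs for it. The learner is *behaviourally correct* [4,18] if all but finitely many of these programs enumerate the set. One may further restrict how guesses are revised, or hide from the learner everything but the set of data seen (**Sd**), or everything but this set and the length of the input (**Psd**). Full information is denoted by **G**. A *map* records which restrictions reduce the learning power.

Doskoč and Kötzing [8] completed the behaviourally correct maps. The separations were already known, and their main result consists of the following two statements (see Section 2 for the notation).

**(A)** [8, Thm. 2] We have
$$[\mathbf{TxtSdBc}]=[\mathbf{TxtSdCautBc}]=[\mathbf{TxtGCautBc}]=[\mathbf{TxtSdSemWbBc}]=[\mathbf{TxtGSemWbBc}].$$

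**(B)** [8, Lem. 1, Thms. 3 and 5] For each $\beta\in\{\mathbf{Sd},\mathbf{Psd},\mathbf G\}$, we have
$$[\mathbf{Txt}\beta\mathbf{MonBc}]\subseteq[\mathbf{Txt}\beta\mathbf{NUBc}].$$

The only proofs we know are the original ones. For (A), a forward verification is applied twice. A further algorithm then builds a Gold-style learner whose hypotheses monitor the enumeration of its earlier hypotheses. Finally, equivalences are imported from [5] and [7], the latter building on [15]. For (B), each type of data presentation has its own proof. The Gold-style case needs a locking normal form and two interleaved searches.

**Our Contribution** We derive (A) and (B) from one construction. The only result on learning that we import is the classical existence of locking sequences.

We think of a pair of finite sets $R\subseteq F$ as the rule "if the data lie between $R$ and $F$, then conjecture all elements of $F$". If the scopes of any two rules are disjoint or nested, the resulting learner is automatically set-driven, consistent and semantically conservative on every text (Lemma 1). So these properties need no separate transformations, and it only remains to find enough rules (Lemmas 2 and 3). This gives (A), including the equivalences previously imported (Theorem 4).

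For (B), we use the same rules and discard a rule once a test of the given learner's monotonicity fails inside $F$. This turns a *Gold-style* monotone learner into a *partially set-driven* one which is *decisive*, that is, never returns to an abandoned hypothesis (Theorem 5). One argument thus replaces Theorems 3 and 5 of [8]. It also settles the question, posed in [8], whether monotone learners can be made decisive. The locking normal form [8, Thm. 4] is no longer needed, and we recover it in a few lines (Theorem 8).

For explanatory learning, the corresponding results are due to Kinber and Stephan [12] and to Kötzing and Palenta [14]. We borrow some ingredients from [5,8] and credit each where it is used. To our knowledge, the approach through nested intervals and Theorem 5 are new.

**Future Work** We do not know whether *every* Gold-style decisive or non-U-shaped learner has a partially set-driven counterpart obeying the same restriction. This is part of another question raised in [8].

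**Structure of the Work** Section 2 fixes the definitions. Section 3 contains the construction and proves (A). Sections 4 and 5 treat monotone learners.

## 2 Preliminaries

### 2.1 Mathematical Notation

We write $W_e$ for the $e$-th recursively enumerable (r.e.) set [19], and call r.e. sets *languages*. The letters $D,E,F,R,Z$ always denote finite subsets of $\mathbb N$, and $\max\emptyset=-1$. We call $R$ an *initial segment* of $X\subseteq\mathbb N$ if $R=\{x\in X\mid x\le\max R\}$.

The set of finite sequences over $X$ and the pause symbol $\#$ is $X_\#^*$, and $X_\#^{\le t}$ consists of those of length at most $t$. For sequences, $\sigma\tau$ is the concatenation and $\sigma\subseteq\tau$ means that $\sigma$ is a prefix of $\tau$. The set of numbers occurring in $\sigma$ is $\mathrm{content}(\sigma)$. A *text* for $L$ is an infinite sequence $T$ over $\mathbb N\cup\{\#\}$ with content $L$. Its prefix of length $i$ is $T[i]$.

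A *learner* is a partial computable function $h$. If $h(a)$ is undefined, we put $W_{h(a)}=\emptyset$. We let $W^s_{h(a)}$ be the set of $x\le s$ enumerated into $W_{h(a)}$ within $s$ steps, counting the steps spent on computing $h(a)$. By the s-m-n theorem, any sets that are r.e. uniformly in $a$ are the hypotheses of a total learner. We therefore define learners by giving these sets.

### 2.2 Language Learning in the Limit

We use the notation of [8,13]. On a text $T$, a learner $h$ produces a sequence $p$ of hypotheses. Here $p(i)$ is

- $h(T[i])$ for a *Gold-style* learner (**G**, [9]),
- $h(\mathrm{content}(T[i]),i)$ for a *partially set-driven* learner (**Psd**, [3,20]),
- $h(\mathrm{content}(T[i]))$ for a *set-driven* learner (**Sd**, [21]).

Each type can simulate the types listed below it.

A *restriction* is a predicate on a total sequence $p$ and a text $T$. Write $P_i=W_{p(i)}$, $D_i=\mathrm{content}(T[i])$ and $L=\mathrm{content}(T)$. Behavioural correctness (**Bc**) requires $P_i=L$ for all but finitely many $i$. The other restrictions require the following for all $i\le j\le k$.

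| Restriction | Name | Condition |
|---|---|---|
| **Cons** | consistent [1] | $D_i\subseteq P_i$ |
| **Mon** | monotone [11,22] | $P_i\cap L\subseteq P_j$ |
| **WMon** | weakly monotone [11,22] | $D_j\subseteq P_i\Rightarrow P_i\subseteq P_j$ |
| **Caut** | cautious [16] | not $P_j\subsetneq P_i$ |
| $\mathbf{Caut_{Tar}}$ | target-cautious [14] | not $L\subsetneq P_i$ |
| **SemConv** | semantically conservative [15] | $D_j\subseteq P_i\Rightarrow P_i=P_j$ |
| **SemWb** | semantically witness-based [15] | $P_i\ne P_j\Rightarrow (D_k\cap P_k)\setminus P_i\neq\emptyset$ |
| **Dec** | decisive [16] | $P_i=P_k\Rightarrow P_i=P_j$ |
| **NU** | non-U-shaped [2] | $P_i=P_k=L\Rightarrow P_i=P_j$ |

Juxtaposition of restrictions means conjunction. A class $\mathcal L$ of languages belongs to $[\mathbf{Txt}\beta\delta]$ if some $\beta$-learner satisfies $\delta$ on all texts for members of $\mathcal L$. For $[\tau(\alpha)\mathbf{Txt}\beta\delta]$, the learner must in addition satisfy $\alpha$ on all texts whatsoever.

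In the presence of **Bc**, we have
$$
\begin{aligned}
&\mathbf{SemWb}\Rightarrow\mathbf{SemConv}\Rightarrow\mathbf{WMon}\Rightarrow\mathbf{Caut_{Tar}},\\
&\mathbf{SemWb}\Rightarrow\mathbf{Caut}\Rightarrow\mathbf{Caut_{Tar}},\qquad
\mathbf{SemWb}\Rightarrow\mathbf{Dec}\Rightarrow\mathbf{NU}.
\end{aligned}\tag{1}
$$
Indeed, under **SemWb**, a change between times $i$ and $k$ excludes both $D_k\subseteq P_i$ and $P_k\subseteq P_i$. Under **WMon** or **Caut**, a proper superset of $L$ cannot be followed by $L$. The other implications are immediate.

### 2.3 Locking Sequences

A sequence $\sigma\in L_\#^*$ is a **Bc**-*locking sequence* for a Gold-style learner $h$ on $L$ if $W_{h(\sigma\tau)}=L$ for all $\tau\in L_\#^*$. Suppose that $h$ **Bc**-learns $L$. Then $h$ has such a sequence [3,10]. Otherwise, alternately extending to a wrong hypothesis and appending the next entry of a fixed text for $L$ would give a text on which $h$ fails. Moreover, as every $\sigma\in L_\#^*$ begins a text for $L$,
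$$\forall\sigma\in L_\#^*\ \exists\tau\in L_\#^*\colon\ W_{h(\sigma\tau)}=L.\tag{2}$$

A set $Z\subseteq L$ is a *locking set* for a set-driven learner $g$ on $L$ if $W_{g(D)}=L$ whenever $Z\subseteq D\subseteq L$. Taking the content of a locking sequence, we see that $g$ **Bc**-learns $L$ if and only if it has a locking set on $L$.

A learner, viewed as a Gold-style learner, is *strongly* **Bc**-*locking* on $\mathcal L$ if every text for every $L\in\mathcal L$ begins with a **Bc**-locking sequence.

## 3 Set-Driven Map

Set-driven learning was identified with cautious learning in [5], and semantically conservative learning with set-driven semantically witness-based learning in [7]. The two groups were joined in [8]. We obtain all of these equalities together, starting from a combinatorial reason for a learner to be semantically conservative.

For $R\subseteq F$, the *interval* with *bottom* $R$ and *top* $F$ is $[R,F]=\{D\mid R\subseteq D\subseteq F\}$. A family $\mathcal I$ of intervals is *laminar* if any two of its members are disjoint or nested. We put
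$$C_{\mathcal I}(D)=D\cup\bigcup\{F\mid D\in[R,F]\in\mathcal I\}.$$
If $\mathcal I$ is r.e., we regard $C_{\mathcal I}$ as a set-driven learner.

**Lemma 1.** *Let $\mathcal I$ be laminar.*

1. *Every finite subset of $C_{\mathcal I}(D)$ is a subset of $D$ or of the top of a member of $\mathcal I$ that contains $D$.*
2. *If $D\subseteq E\subseteq C_{\mathcal I}(D)$, then $C_{\mathcal I}(E)=C_{\mathcal I}(D)$.*

*Proof.* The members containing $D$ form a chain, and so do their tops. This gives the first statement.

For the second, let $E\ne D$. By the first statement, some $I\in\mathcal I$ contains both $D$ and $E$. Every member containing $D$ or $E$ is comparable with $I$. Hence both $C_{\mathcal I}(D)$ and $C_{\mathcal I}(E)$ equal the union of the tops of all members $J\supseteq I$. □

Next we extract a laminar family from a given learner. We first propose an interval and only afterwards verify it, so that a slow verification cannot disturb the nesting. The verification is the test used in the weak forward search of [5]. The closure $K_s$ below is a bounded variant of the forward enumeration in [8, Thm. 3].

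**Lemma 2.** *For every set-driven learner $g$, there is an r.e. laminar family $\mathcal I$ such that*

1. *$C_{\mathcal I}(D)\subseteq D\cup W_{g(D)}$ for all $D$, and*
2. *$C_{\mathcal I}$ **Bc**-learns every infinite language that $g$ **Bc**-learns.*

*Proof.* Call $[R,F]$ *safe at stage $s$* if $F\subseteq W^s_{g(D)}$ for all $D\in[R,F]$, and *safe* if this holds for some $s$. Let $K_s(R)$ be the least set $X\supseteq R$ such that
$$R\subseteq D\subseteq X\ \Longrightarrow\ \{x\in W^s_{g(D)}\mid x>\max R\}\subseteq X.\tag{3}$$
This is a subset of $R\cup\{0,\dots,s\}$ which can be computed from $R$ and $s$. Only numbers above $\max R$ are added, so $R$ is an initial segment of every set in $[R,K_s(R)]$.

Fix a computable list $R_0,R_1,\dots$ in which every finite set occurs infinitely often. The construction is as follows.

> At stage $s$, let $R=R_s$. *Propose* $[R,K_s(R)]$ if every earlier proposal containing $R$ has bottom $R$ and is safe at stage $s$.

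Let $\mathcal I$ be the family of safe proposals. It is r.e., and safety gives the first statement.

*The proposals form a laminar family.* Let $[R,K_s(R)]$ and $[R',K_t(R')]$ be proposed at stages $s>t$, and let both contain $D$. Then $R$ and $R'$ are initial segments of $D$ and hence comparable. If $R'\subsetneq R$, the earlier proposal contains $R$ and would have prevented the later one. So $R\subseteq R'\subseteq D\subseteq K_s(R)$. It follows that $X=K_s(R)$ also satisfies (3) with $R',t$ in place of $R,s$. Thus $K_t(R')\subseteq K_s(R)$, and the earlier proposal is included in the later one.

Now let $g$ learn an infinite language $L$. Fix a locking set for $g$ on $L$, and let $Z_0\subsetneq Z_1\subsetneq\cdots$ be all the initial segments of $L$ that include it. Each $Z_n$ is again a locking set.

*Some $Z_n$ lies in the proposals of infinitely many stages.* We distinguish two cases.

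- Suppose that, for some $n$, all proposals containing $Z_n$ have bottom $Z_n$. As $Z_n$ is a locking set, $K_s(Z_n)\subseteq L$ for all $s$, and these proposals are safe. Any finitely many of them are safe at all large stages, so another proposal with bottom $Z_n$ always follows.
- Otherwise, each $Z_{n+1}$ lies in a proposal whose bottom is a proper initial segment of $Z_{n+1}$. This proposal contains $Z_n$ too. By laminarity and induction, $Z_0$ shares a proposal with every $Z_n$. Since intervals are finite, $Z_0$ lies in infinitely many proposals.

*Such a set $Z=Z_n$ is a locking set for $C_{\mathcal I}$ on $L$.* As $Z$ has finitely many subsets, there are one set $R$ and infinitely many stages $s$ at which $[R,K_s(R)]$ is proposed and contains $Z$. Each of these proposals is safe, because it is followed by another one with bottom $R$. For all these $s$, (3) gives
$$\{x\in W^s_{g(Z)}\mid x>\max Z\}\subseteq K_s(R)\subseteq C_{\mathcal I}(Z).$$
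Since $Z$ is an initial segment of $L=W_{g(Z)}$, we get $L\subseteq C_{\mathcal I}(Z)$. The first statement gives equality. By Lemma 1, $C_{\mathcal I}(D)=L$ whenever $Z\subseteq D\subseteq L$. □

To apply this to Gold-style learners, we make them set-driven on infinite languages, as is classical in explanatory learning [17]. We adapt the search for locking sequences from [5, Thm. 10] and [8, Thm. 4], which Doskoč and Kötzing credit to Sanjay Jain.

**Lemma 3.** *For every Gold-style learner $h$, there is a set-driven learner $g$ such that*

1. *if $x\in W_{g(D)}$, then $D\cup\{x\}\subseteq W_{h(\sigma)}$ for some $\sigma\in D_\#^*$, and*
2. *$g$ **Bc**-learns every infinite language that $h$ **Bc**-learns.*

*Proof.* Fix a computable list $\sigma_0,\sigma_1,\dots$ of all finite sequences. Let $x\in W_{g(D)}$ if and only if there is an $i$ with $\sigma_i\in D_\#^*$ such that

- (a) $D\cup\{x\}\subseteq W_{h(\sigma_i\tau)}$ for all $\tau\in D_\#^{\le|D|}$, and
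- (b) for each $j<i$ with $\sigma_j\in D_\#^*$, there is a $\tau\in D_\#^*$ with $x\in W_{h(\sigma_j\tau)}$.

The universal quantifiers are bounded, so this condition is r.e. Taking the empty $\tau$ in (a) gives the first statement.

Let $h$ learn an infinite $L$, with **Bc**-locking sequence $\sigma_k$. For each $j\le k$ with $\sigma_j\in L_\#^*$, use (2) to choose $\tau_j\in L_\#^*$ with $W_{h(\sigma_j\tau_j)}=L$. As $L$ is infinite, some $Z\subseteq L$ satisfies $\sigma_j\tau_j\in Z_\#^{\le|Z|}$ for all these $j$. Let $Z\subseteq D\subseteq L$.

Every $x\in L$ enters $W_{g(D)}$ through $i=k$, with the $\tau_j$ witnessing (b). Conversely, let $x$ enter through $i$. If $i\le k$, then (a) with $\tau=\tau_i$ gives $x\in L$. If $i>k$, then (b) with $j=k$ gives $x\in L$. Hence $Z$ is a locking set for $g$ on $L$. □

We can now prove (A), together with the normal form of [7].

**Theorem 4.** *For all $\beta\in\{\mathbf{Sd},\mathbf{Psd},\mathbf G\}$ and $\delta\in\{\mathbf{SemWb},\mathbf{SemConv},\mathbf{WMon},\mathbf{Caut},\mathbf{Caut_{Tar}}\}$,*
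$$[\mathbf{TxtSdBc}]=[\mathbf{Txt}\beta\delta\mathbf{Bc}]=[\tau(\mathbf{ConsSemWb})\mathbf{TxtSdBc}].$$

*Proof.* By (1), it suffices to show that every class $\mathcal L$ in $[\mathbf{TxtSdBc}]$ or in $[\mathbf{TxtGCaut_{Tar}Bc}]$ belongs to the right-hand side.

In both cases there is a set-driven $g$ which learns the infinite members of $\mathcal L$ and has $W_{g(L)}\subseteq L$ for the finite members $L$. In the first case, take the given learner. In the second, apply Lemma 3 to the given learner $h$. An element of $W_{g(L)}\setminus L$ would then yield a $\sigma\in L_\#^*$ with $L\subsetneq W_{h(\sigma)}$, contradicting target-cautiousness.

Take $\mathcal I$ from Lemma 2 and let $C=C_{\mathcal I}$. Then $C$ is consistent and learns the infinite members of $\mathcal L$. It also learns each finite member $L$, since $L\subseteq C(L)\subseteq L\cup W_{g(L)}=L$.

Finally, let $D\subseteq E\subseteq F$ and $C(D)\neq C(E)$. By Lemma 1, some element of $E$ is missing from $C(D)$. This element lies in $(F\cap C(F))\setminus C(D)$. So $C$ satisfies **SemWb** on every text. □

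By (1), this learner is also target-cautious and non-U-shaped on $\mathcal L$. This gives [8, Lem. 1] and the set-driven case of (B).

## 4 Partially Set-Driven Map

Monotone learning with a counter is incomparable to cautious learning, see [8,10], so Theorem 4 does not apply directly. However, the learner $C_{\mathcal I}$ given by Lemmas 3 and 2 can fail in only one way: it may overgeneralize a finite target. We use the counter to delete the intervals responsible.

Our test is related to the predicate **MonBeh** in [8, Thm. 5]. It depends only on the counter and the top of an interval, and not on the data. This is what makes the new learner decisive.

**Theorem 5.** *We have $[\mathbf{TxtGMonBc}]\subseteq[\mathbf{TxtPsdDecBc}]$. Moreover, the new learner can be chosen strongly **Bc**-locking on the given class.*

*Proof.* Let $h$ **TxtGMonBc**-learn $\mathcal L$. Apply Lemma 3 to $h$ to obtain $g$, and Lemma 2 to $g$ to obtain $\mathcal I$. Call $F$ *$t$-monotone* if
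$$F\cap W^t_{h(\sigma)}\subseteq W_{h(\sigma')}\quad\text{for all }\sigma,\sigma'\in F_\#^{\le t}\text{ with }\sigma\subseteq\sigma'.$$
This condition is r.e. in $F$ and $t$, and it is preserved when $F$ shrinks or $t$ decreases. Since $h$ is monotone, every finite subset of a member of $\mathcal L$ is $t$-monotone for all $t$.

Let $\mathcal I_t$ consist of the members of $\mathcal I$ with a $t$-monotone top. The families $\mathcal I_0\supseteq\mathcal I_1\supseteq\cdots$ are laminar and uniformly r.e. Write $C_t=C_{\mathcal I_t}$, and define the partially set-driven learner $f$ by
$$W_{f(D,t)}=C_t(D).$$
Fix $L\in\mathcal L$.

*Convergence.* We find $Z\subseteq L$ and $t_0$ such that $C_t(D)=L$ whenever $Z\subseteq D\subseteq L$ and $t\ge t_0$. This shows that $f$ learns $L$ and is strongly **Bc**-locking on it.

If $L$ is infinite, let $Z$ be a locking set for $C_{\mathcal I}$ on $L$. For $Z\subseteq D\subseteq L$, the members of $\mathcal I$ containing $D$ have their tops inside $L$, so they belong to every $\mathcal I_t$. Thus $C_t(D)=L$ for all $t$.

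If $L$ is finite, let $Z=L$. There is nothing to show if $C_{\mathcal I}(L)=L$. Otherwise, let $F$ be the least top other than $L$ in the chain of members of $\mathcal I$ containing $L$, and pick $x\in F\setminus L$. By the first statements of Lemmas 2 and 3, $x\in W_{h(\sigma)}$ for some $\sigma\in L_\#^*$. By (2), some extension $\sigma'\in L_\#^*$ of $\sigma$ has $x\notin W_{h(\sigma')}$. So for all large $t$, neither $F$ nor any superset of $F$ is $t$-monotone, and $C_t(L)=L$.

*Decisiveness.* Let $T$ be a text for $L$ and put $D_n=\mathrm{content}(T[n])$. Suppose that $i\le j\le k$ and $C_i(D_i)=C_k(D_k)=X$. Then $D_i\subseteq D_j\subseteq D_k\subseteq X$, so Lemma 1 for $\mathcal I_i$ gives $C_i(D_j)=X$.

By Lemma 1 for $\mathcal I_k$, every finite subset of $X$ is included in $D_k\subseteq L$ or in a $k$-monotone top, and is therefore $j$-monotone. The members of $\mathcal I_i$ containing $D_j$ have their tops inside $X$, so they all belong to $\mathcal I_j$. As $\mathcal I_j\subseteq\mathcal I_i$, we conclude that $C_j(D_j)=C_i(D_j)=X$. □

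Gold-style learners can simulate partially set-driven ones, and decisive learners are non-U-shaped. This gives the partially set-driven case of (B).

**Corollary 6.** *We have $[\mathbf{TxtPsdMonBc}]\subseteq[\mathbf{TxtPsdDecBc}]\subseteq[\mathbf{TxtPsdNUBc}]$.*

## 5 Gold-Style Learning Map

The Gold-style case of (B) needs no further construction. It suffices to view the learner of Theorem 5 as a Gold-style learner.

**Corollary 7.** *We have $[\mathbf{TxtGMonBc}]\subseteq[\mathbf{TxtGDecBc}]\subseteq[\mathbf{TxtGNUBc}]$.*

This completes the proof of (A) and (B). We finish by deriving the normal form [8, Thm. 4], on which the original proof of the Gold-style case relied.

**Theorem 8.** *Every $\mathcal L\in[\mathbf{TxtGMonBc}]$ has a **TxtGMonBc**-learner which is strongly **Bc**-locking on $\mathcal L$.*

*Proof.* Take $h$ and $f$ as in the proof of Theorem 5, view $f$ as a Gold-style learner, and put
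$$W_{h'(\sigma)}=\bigcup_{\alpha\subseteq\sigma}\Bigl(W_{f(\alpha)}\cap\bigcap_{\alpha\subseteq\rho\subseteq\sigma}W_{h(\rho)}\Bigr).$$
Let $T$ be a text for $L\in\mathcal L$. Since $h$ is monotone, an element of $L$ in the term for $\alpha$ stays in that term as $\sigma$ grows along $T$. So $h'$ is monotone.

Choose a prefix $\alpha_0$ of $T$ which is a **Bc**-locking sequence for $f$ on $L$ and has $W_{h(\alpha_0)}=L$. Let $\alpha_0\subseteq\sigma\in L_\#^*$. The terms with $\alpha\subseteq\alpha_0$ are included in $W_{h(\alpha_0)}=L$, and those with $\alpha\supseteq\alpha_0$ are included in $W_{f(\alpha)}=L$. The term for $\alpha_0$ equals $L$, by the monotonicity of $h$. Hence $\alpha_0$ is a **Bc**-locking sequence for $h'$ on $L$. □
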